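\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{example}[teo]{Example}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
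\newcommand{\zeroun}{\left]0,1\right[}

\title[Forward-Reflected-Backward beyond Uniform Continuity]{Forward-Reflected-Backward algorithm with Linesearch beyond Uniform Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the forward-reflected-backward (FRB) algorithm for finding a zero of the sum of a maximally monotone operator and a continuous monotone operator in a Hilbert space. Mu\~noz Garc\'ia and Rold\'an (2026) equipped FRB with a linesearch and proved weak convergence for a parameter $\theta<0.3254\ldots$, assuming that the step-sizes stay away from zero or that the continuous operator is uniformly continuous on weakly compact sets. We remove both assumptions. For every $\theta<1/3$, an explicit running average of the iterates of the same algorithm converges weakly to a solution. The iterates themselves converge weakly whenever the step-sizes are not square summable, strongly whenever they are summable, and weakly for all step-sizes if the trajectories of the associated differential inclusion converge weakly. Two examples show that this is sharp. The bound $1/3$ cannot be increased, and there is a $C^\infty$ monotone operator for which no weak cluster point of the iterates is a solution. The second construction also applies to Tseng's splitting. We then prove that running the algorithm with one auxiliary variable gives weak convergence of the iterates for every continuous monotone operator. Finally, the results are extended to four operators.
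\end{abstract}
\maketitle

\section{Introduction}
Variational inequalities, saddle-point problems, and constrained convex programs can often be written as the search for a zero of $A+B$ in a real Hilbert space, where $A$ is maximally monotone and $B$ is monotone and continuous \cite{BC}. If no Lipschitz constant of $B$ is available, the step-sizes of a splitting method are usually found by backtracking. Tseng \cite{Tseng} did this for the forward-backward-forward (FBF) algorithm, and his approach was extended to three and four operators in \cite{BD,BR} and recently to primal-dual inclusions in \cite{ABGR}. To obtain convergence, these works assume that the step-sizes are bounded away from zero or that $B$ has a uniform continuity property. Continuity alone is enough in \cite{JE}, but there the forward steps are taken in finite-dimensional spaces. In infinite dimensions, even a $C^\infty$ monotone operator need not be uniformly continuous on bounded sets.

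The forward-reflected-backward (FRB) algorithm of Malitsky and Tam \cite{MT} saves one of the two evaluations of $B$ made by FBF. Its range of constant step-sizes was shown to be optimal by Shehu \cite{Shehu}. The linesearch in \cite{MT} covers locally Lipschitz operators in finite dimensions. Mu\~noz Garc\'ia and Rold\'an \cite{MR} observed that this linesearch may run forever on a continuous operator, and they repaired it by adding the reflected term to the acceptance test. Their main result \cite[Theorem~4.5]{MR} gives weak convergence if the parameter $\theta$ of the test satisfies $\theta^2+3(\theta/2)^{2/3}<1$, that is, $\theta<0.3254\ldots$, and if either the step-sizes satisfy $\liminf\gamma_n>0$ or $B$ is uniformly continuous on the weakly compact subsets of $\overline{\dom}\,A$.

In this article, we determine the behavior of that algorithm when $B$ is only continuous.
\begin{itemize}
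\item For every $\theta<1/3$, a running average of the iterates converges weakly to a solution, with no further hypothesis. The iterates converge under either hypothesis of \cite{MR}, and also if $\sum\gamma_n^2=+\infty$, if $\sum\gamma_n<+\infty$, or if the trajectories of $-\dot u\in(A+B)u$ converge weakly (Theorem~\ref{t:main}).
\item The iterates can cycle when $\theta\geq1/3$ (Example~\ref{ex:third}). For every choice of the parameters, they can fail to converge weakly when $A=0$ and $B$ is of class $C^\infty$, so averaging cannot be omitted. FBF fails in the same way (Theorem~\ref{t:counter}).
\item If the algorithm is applied to an equivalent inclusion with one auxiliary variable, its iterates converge weakly for every continuous monotone $B$. Each trial still uses one resolvent of $A$ and one evaluation of $B$ (Theorem~\ref{t:lift}).
\end{itemize}
The main tool is an estimate which compares FRB with the exact proximal point algorithm for $A+B$ and in which only the \emph{squares} of the errors accumulate. Transferring asymptotic properties through such a comparison is a classical idea, usually applied with summable errors; see \cite{Passty81} and \cite[Section~8]{PS}.

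Notation and auxiliary lemmas are collected in Section~\ref{s:pre}. Section~\ref{s:prob} states the problem, recalls the existing methods, and contains the two counterexamples. The convergence theorems are proved in Section~\ref{s:main} and carried over to four operators in Section~\ref{s:four}. Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:pre}
Throughout, $\H$ is a real Hilbert space with inner product $\scal{\cdot}{\cdot}$, and $\to$ and $\weak$ stand for strong and weak convergence. Our terminology follows \cite{BC}. Let $T\colon\H\to2^\H$ be maximally monotone. We write $\gra T$ for its graph, $\zer T$ for its set of zeros, $J_T$ for its resolvent, and $\overline{\dom}\,T$ for the closure of its domain, which is convex. Define
\begin{equation}\label{e:r}
r_T(x)=\inf\big\{\|x-z\|+\|u\| \;\big|\; (z,u)\in\gra T\big\}.
\end{equation}
This function is $1$-Lipschitz continuous. If $r_T(x_n)\to0$, every weak sequential cluster point of $(x_n)_{n\in\N}$ lies in $\zer T$, because $\gra T$ is sequentially weak-strong closed \cite[Proposition~20.38]{BC}.

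For $(p,q)\in\gra T$, there is a unique Lipschitz continuous $u\colon\RP\to\H$ with $u(0)=p$ and $-\dot u\in Tu$ almost everywhere, and it satisfies $\|\dot u\|\leq\|q\|$ almost everywhere \cite[Th\'eor\`eme~3.1]{Brezis}. We call $u$ the \emph{trajectory of $T$} from $p$.

Given step-sizes $(\gamma_n)_{n\in\N}$ in $\RPP$, we always set $t_n=\sum_{k<n}\gamma_k$. A \emph{proximal sequence} of $T$ is a sequence $(p_n)_{n\geq m}$ with $p_{n+1}=J_{\gamma_nT}p_n$. We associate with it the vectors $q_{n+1}=(p_n-p_{n+1})/\gamma_n\in Tp_{n+1}$.

The next three lemmas are of a classical nature, and we include their short proofs. The first is a form of Kobayashi's inequality \cite{Kob,PS}. For the second, compare \cite[Lemma~3.2]{BR}. The third is a continuous perturbation result in the spirit of \cite{Webb}.

\begin{lem}\label{l:prox}
Let $(p_n)_{n\geq j}$ be a proximal sequence of $T$, let $q_j\in Tp_j$, and let $u$ be the trajectory of $T$ from $p_j$. Then, for every $n\geq j$,
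\[
\|q_n\|\leq\|q_j\|\quad\text{and}\quad \|p_n-u(t_n-t_j)\|^2\leq\|q_j\|^2\sum_{k=j}^{n-1}\gamma_k^2 .
\]
\end{lem}
\begin{proof}
Monotonicity gives $\scal{q_n-q_{n+1}}{q_{n+1}}\geq0$, so $\|q_{n+1}\|\leq\|q_n\|$. For the second inequality, assume $j=0$ and set $\pi(t)=p_{k+1}+(t_{k+1}-t)q_{k+1}$ on $[t_k,t_{k+1}]$. Almost everywhere on this interval, $\scal{q_{k+1}+\dot u}{p_{k+1}-u}\geq0$, and hence
\[
\frac{d}{dt}\|\pi-u\|^2\leq-2(t_{k+1}-t)\scal{q_{k+1}+\dot u}{q_{k+1}}\leq\frac12(t_{k+1}-t)\|q_0\|^2 .
\]
It remains to integrate over $[0,t_n]$.
\end{proof}

\begin{lem}\label{l:res}
Let $A$ be maximally monotone, let $X=\overline{\dom}\,A$, let $(y,b)\in\H^2$, and set $z(\gamma)=J_{\gamma A}(y-\gamma b)$. Then $z(\gamma)$ converges to the projection $P_Xy$ as $\gamma\downarrow0$. Moreover, for $0<\gamma<\gamma'$,
\begin{equation}\label{e:res}
\|y-z(\gamma)\|\leq\|y-z(\gamma')\|\leq\frac{\gamma'}{\gamma}\|y-z(\gamma)\|.
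\end{equation}
\end{lem}
\begin{proof}
We have $\|z(\gamma)-J_{\gamma A}y\|\leq\gamma\|b\|$ and $J_{\gamma A}y\to P_Xy$ \cite[Theorem~23.48]{BC}. Set $a=y-z(\gamma)$ and $a'=y-z(\gamma')$. Monotonicity gives $\scal{a/\gamma-a'/\gamma'}{a-a'}\leq0$. By the Cauchy--Schwarz inequality, $(\|a\|-\|a'\|)(\|a\|/\gamma-\|a'\|/\gamma')\leq0$. This product would be positive if either inequality in \eqref{e:res} failed.
\end{proof}

\begin{lem}\label{l:sum}
Let $A$ be maximally monotone, let $X=\overline{\dom}\,A$, and let $B\colon X\to\H$ be monotone and continuous. Then $A+B$ is maximally monotone.
\end{lem}
\begin{proof}
Let $(y,u)$ be monotonically related to $\gra(A+B)$, let $b\in\H$, and define $z(\gamma)$ as in Lemma~\ref{l:res}. Since $(y-z(\gamma))/\gamma-b+Bz(\gamma)\in(A+B)z(\gamma)$, we obtain $\|y-z(\gamma)\|\leq\gamma\|Bz(\gamma)-b-u\|$. Letting $\gamma\downarrow0$ shows that $y=P_Xy\in X$. Now take $b=By-u$. Then $(y-z(\gamma))/\gamma\to0$, and the closedness of $\gra A$ yields $u-By\in Ay$.
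\end{proof}

\section{Problem Formulation}\label{s:prob}
We consider the following problem. It contains \cite[Problem~3.1]{MR}, where $B$ is also required to be a maximally monotone operator on $\H$.

\begin{pro}\label{p:main}
Let $A\colon\H\to2^\H$ be maximally monotone, set $X=\overline{\dom}\,A$, and let $B\colon X\to\H$ be monotone and continuous. Assuming that a solution exists,
\begin{equation}
\text{find}\quad x\in\H\quad\text{such that}\quad 0\in Ax+Bx.
\end{equation}
\end{pro}

Let $\tau\in\RPP$, $(\sigma,\theta_1)\in\zeroun^2$, and $\theta_2\in\left[0,1\right[$. When $B$ is defined on all of $\H$, FBF \cite{Tseng} computes
\begin{equation}\label{e:fbf}
z_n(\gamma)=J_{\gamma A}(x_n-\gamma Bx_n),\qquad x_{n+1}=z_n(\gamma_n)-\gamma_n\big(Bz_n(\gamma_n)-Bx_n\big),
\end{equation}
where $\gamma_n$ is the first $\gamma$ among $\tau,\tau\sigma,\tau\sigma^2,\ldots$ with $\gamma\|Bz_n(\gamma)-Bx_n\|\leq\theta_1\|z_n(\gamma)-x_n\|$. FRB computes instead
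\begin{equation}\label{e:frb}
v_n=Bx_n-Bx_{n-1},\qquad z_n(\gamma)=J_{\gamma A}(x_n-\gamma Bx_n-\gamma_{n-1}v_n),\qquad x_{n+1}=z_n(\gamma_n),
\end{equation}
where $\gamma_n$ is the first $\gamma$ among $\tau,\tau\sigma,\tau\sigma^2,\ldots$ with
\begin{equation}\label{e:test}
\gamma\|Bz_n(\gamma)-Bx_n\|\leq\theta_1\|z_n(\gamma)-x_n\|+\theta_2\gamma_{n-1}\|v_n\|.
\end{equation}
For $\theta_1=\theta_2=\theta$, this is \cite[Algorithm~4.1]{MR}. The test of \cite{MT} corresponds to $\theta_1<1/2$ and $\theta_2=0$.

There are two obstructions to convergence. The first concerns the parameters. It follows by checking \eqref{e:test} along the periodic orbit found in \cite[Theorem~1]{Shehu} for constant step-sizes.

\begin{example}\label{ex:third}
Suppose that $2\theta_1+\theta_2\geq1$. Identify $\R^2$ with $\mathbb C$, let $A=B\colon x\mapsto ix/(2\tau)$, and take $\gamma_{-1}=\tau$, $x_{-1}=i$, and $x_0=1$. With $\gamma_n\equiv\tau$, \eqref{e:frb} reads $(1+i/2)x_{n+1}=(1-i)x_n+(i/2)x_{n-1}$, whose solution is $x_n=(-i)^n$. Along this orbit, \eqref{e:test} at $\gamma=\tau$ reads $\sqrt2/2\leq\theta_1\sqrt2+\theta_2\sqrt2/2$, which is true. Thus the first trial is always accepted, and the iterates cycle around the unique solution $0$.
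\end{example}

The second obstruction occurs for all parameters. It is well known that the proximal point algorithm for a plane rotation does not converge when $\sum\gamma_n=+\infty$ and $\sum\gamma_n^2<+\infty$ \cite{BL,PS}. We show that, in infinite dimensions, a smooth operator can force the linesearch to select such step-sizes.

\begin{teo}\label{t:counter}
Let $\tau$, $\sigma$, $\theta_1$, and $\theta_2$ be as above. There exist a separable real Hilbert space $\H$, a bounded skew-adjoint linear operator $K$, a convex and Lipschitz continuous function $f\colon\H\to\R$ of class $C^\infty$, and $x_{-1}=x_0\in\H$ with the following property. For $A=0$ and $B=K+\nabla f$, we have $\zer(A+B)=\{0\}$, the sequence $(x_n)_{n\in\N}$ given by \eqref{e:frb}--\eqref{e:test} is well defined, it does not converge weakly, and $0$ is not one of its weak cluster points. The same statement holds for FBF.
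\end{teo}
\begin{proof}
We first run FRB on $K$ with prescribed step-sizes. We then construct $f$ so that $\nabla f$ vanishes at the iterates and is large at the trial points that have to be rejected.

\emph{Step 1: the step-sizes.} Let $j_0\geq1$. Let $(\gamma_n)_{n\in\N}$ list the numbers $\tau\sigma^j$, $j\geq j_0$, in decreasing order, with $\tau\sigma^j$ repeated $\lceil1/(\tau\sigma^j)\rceil$ times. The constants in $O(\cdot)$ below depend only on $\sigma$. We take $j_0$ so large that $\gamma_0\leq\min\{\theta_1,\sigma^2/6\}$ and that the finitely many smallness requirements on $\gamma_0$ made below are met.

Each block of equal step-sizes has its sum in $[1,2]$. Hence $t_n\to+\infty$ and $V_n:=\sum_{k<n}\gamma_k^2\leq2\gamma_0/(1-\sigma)$. Set $h_n=\gamma_n/\sigma$. If $|t_m-t_n|<1$, no complete block lies between $m$ and $n$, so
\begin{equation}\label{e:blocks}
|t_m-t_n|<1\quad\Longrightarrow\quad(\forall k\geq\min\{m,n\})\quad\gamma_k\leq h_n .
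\end{equation}

\emph{Step 2: the linear iteration.} Let $\nu$ be the sum of the Lebesgue measure on $[0,1]$ and the unit mass at $1$. Let $\H=L^2(\nu;\mathbb C)$ with $\scal{x}{y}=\re\int x\overline y\,d\nu$, and let $(Kx)(\xi)=i\xi x(\xi)$. Then $K$ is skew-adjoint and injective, $\|K\|\leq1$, and $x\mapsto x(1)$ is a bounded linear map. Define polynomials in $\xi$ by $x_0=y_0=1$ and
\begin{equation}\label{e:lin}
z_n(\gamma)=y_n-\gamma Kx_n,\qquad y_{n+1}=y_n-\gamma_nKz_n(\gamma_n),\qquad x_{n+1}=z_n(\gamma_n).
\end{equation}
Since $x_{n+1}-y_{n+1}=\gamma_nK(x_{n+1}-x_n)$, this is \eqref{e:frb} for $A=0$, $B=K$, and $x_{-1}=x_0$.

We claim that, on $[0,1]$, $y_n$ does not vanish and $x_n=(1+\epsilon_n)y_n$ with $|\epsilon_n|\leq6h_n^2\leq\gamma_n$. This is clear for $n=0$. Suppose it holds for $n$, and put $\omega=i\gamma_n\xi$. Then
\[
\frac{y_{n+1}}{y_n}=1-\omega+\omega^2(1+\epsilon_n),\qquad
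\epsilon_{n+1}=-\frac{\omega\epsilon_n+\omega^2(1+\epsilon_n)}{1-\omega+\omega^2(1+\epsilon_n)} .
\]
The denominator has modulus at least $1/2$, so $|\epsilon_{n+1}|\leq6\gamma_n^2\leq6h_{n+1}^2$, which proves the claim. Taking logarithms, we get, uniformly in $\xi\in[0,1]$ and $c\in[0,\gamma_n]$,
\begin{equation}\label{e:exp}
\frac{y_{n+1}}{y_n}=\exp\Big(-i\gamma_n\xi-\frac{\gamma_n^2\xi^2}{2}+O(\gamma_n^3)\Big),\qquad
\frac{z_n(c)}{y_n}=\exp\Big(-ic\xi+\frac{c^2\xi^2}{2}+O(\gamma_n^3)\Big).
\end{equation}
Consequently, $e^{it_n\xi}y_n(\xi)$ converges uniformly, and $1/2\leq|y_n|\leq2$ for small $\gamma_0$. In particular,
\begin{equation}\label{e:bounds}
\|x_n\|\leq4,\qquad\|y_n\|\leq4,\qquad\|x_n-y_n\|\leq4\gamma_n .
\end{equation}
Moreover, $e^{it_n}x_n(1)$ has a nonzero limit. Since $t_n\to+\infty$ and $t_{n+1}-t_n\to0$, the sequence $(x_n(1))_{n\in\N}$ diverges and stays away from $0$. Thus $(x_n)_{n\in\N}$ does not converge weakly, and $0$ is not a weak cluster point.

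\emph{Step 3: separating the trial points from the iterates.} Define
\[
\delta_n=(2-\sigma)h_n,\qquad b_n=1+\frac{\sigma h_n^2}{6},\qquad
\ell_n(x)=\re\int_0^1\frac{x(\xi)}{y_n(\xi)}e^{i\delta_n\xi}\,d\xi,
\]
where the integral is taken with respect to the Lebesgue measure. We have $\|\ell_n\|\leq2$. By the uniform convergence in Step~2 and the Riemann--Lebesgue lemma, $\ell_n(x)\to0$ for every $x\in\H$. We claim that, for all $m$ and $n$,
\begin{align}
(\forall\gamma\geq h_n)\quad&\ell_n(z_n(\gamma))\geq\ell_n(z_n(h_n))>b_n,\label{e:out}\\
(\forall c\in[0,\gamma_m])\quad&\ell_n(z_m(c))\leq b_n.\label{e:in}
\end{align}
Write $h=h_n$ and $\delta=\delta_n$. Since $z_n(\gamma)/y_n=1-i\gamma\xi(1+\epsilon_n)$,
\[
\ell_n(z_n(\gamma))=1-\frac{\delta^2}{6}+O(h^4)+\gamma\Big(\frac{\delta}{3}+O(h^2)\Big),
\]
with error terms independent of $\gamma$. For small $\gamma_0$, this affine function of $\gamma$ is increasing, and its value at $h$ is $1+\sigma(2-\sigma)h^2/6+O(h^3)>b_n$. This proves \eqref{e:out}.

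To prove \eqref{e:in}, set
\[
s=t_m-t_n+c-\delta,\qquad V=V_m-V_n-c^2,\qquad \varrho=\gamma_m^3+\sum_{\min\{m,n\}\leq k<\max\{m,n\}}\gamma_k^3 .
\]
Then $|V|+\varrho=O(\gamma_0)$, and \eqref{e:exp} gives
\begin{equation}\label{e:ell}
\ell_n(z_m(c))=\re\int_0^1e^{-is\xi-V\xi^2/2+O(\varrho)}d\xi
=\frac{\sin s}{s}-\frac V2\int_0^1\xi^2\cos(s\xi)\,d\xi+O(V^2+\varrho).
\end{equation}
If $|s|\geq1/2$, this is at most $2\sin(1/2)+O(\gamma_0)$, which is less than $1$ for small $\gamma_0$.

Suppose that $|s|<1/2$. Then $|t_m-t_n|<1/2+3\gamma_0/\sigma<1$. By \eqref{e:blocks}, $c\leq\gamma_m\leq h$ and $|t_m-t_n|\leq|s|+3h$, and therefore
\[
|V|\leq h(|s|+4h),\qquad\varrho\leq h^2(|s|+4h).
\]
If $h^{3/4}\leq|s|<1/2$, then $h|s|\leq h^{1/4}s^2$, and \eqref{e:ell} is at most $1-s^2/8+O(h|s|)\leq1$ for small $\gamma_0$. If $|s|<h^{3/4}$, then \eqref{e:ell} becomes
\[
\ell_n(z_m(c))=1-\frac{s^2+V}{6}+O(h^{11/4}).
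\]
As $\sigma^2<\sigma$, it now suffices to check that $s^2+V\geq-\sigma^2h^2$. For $m\geq n$, we have $V\geq-c^2\geq-\gamma_n^2=-\sigma^2h^2$. For $m<n$, put $a=t_n-t_{m+1}\geq0$. Then $|s|\geq a+\delta$ and $-V\leq a^2+2h^2$, so
\[
s^2+V\geq\delta^2-2h^2=\big(2(1-\sigma)^2-\sigma^2\big)h^2\geq-\sigma^2h^2 .
\]
This proves \eqref{e:in}.

\emph{Step 4: the function $f$.} We use a regularized maximum, as in \cite[Chapter~I, \S5]{Dem}. Let $\chi_n=\ell_n(z_n(h_n))-b_n>0$, and let $(U_n)_{n\in\N}$ be independent random variables with values in $[0,1]$ and a common density of class $C^\infty$ on $\R$. Set
\[
G(x)=\max\Big\{0,\ \sup_{n\in\N}\big(\ell_n(x)-b_n-\chi_nU_n\big)\Big\},\qquad f(x)=68(1+\tau)\,\mathbb E\,G(x).
\]
The function $f$ is nonnegative, convex, and Lipschitz continuous. Given $x\in\H$, choose $N$ with $\ell_n(x)\leq1/2$ for $n>N$. On the ball of radius $1/4$ around $x$, all terms with $n>N$ in the supremum are negative. On this ball, $\mathbb E\,G$ is thus the composition of the affine map $(\ell_n-b_n)_{n\leq N}$ with the convolution of $(s_0,\ldots,s_N)\mapsto\max\{0,s_0,\ldots,s_N\}$ and a compactly supported $C^\infty$ density. Hence $f$ is of class $C^\infty$.

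By \eqref{e:in}, $f$ attains its minimum value $0$ at the origin and at the points $z_m(c)$, $c\in[0,\gamma_m]$. So $\nabla f$ vanishes at these points, which include every $x_m$ and every $y_m$. In particular, $B0=0$. Conversely, if $Bx=0$, then $f(x)\leq\scal{\nabla f(x)}{x}=\scal{Bx}{x}=0$. Thus $\nabla f(x)=0$, $Kx=0$, and $x=0$.

Now let $z=z_n(\gamma)$ with $\gamma\geq h_n$. By \eqref{e:out}, the $n$th term of the supremum defining $G(z)$ is nonnegative. Hence, for every outcome, $G(z)$ equals one of the terms, with an index $k$ such that $\ell_k(z)\geq b_k\geq1$. It follows that $G((1+\lambda)z)\geq G(z)+\lambda$ for $\lambda>0$. Taking expectations and letting $\lambda\downarrow0$, we obtain
\begin{equation}\label{e:large}
\scal{Bz}{z}=\scal{\nabla f(z)}{z}\geq68(1+\tau).
\end{equation}

\emph{Step 5: the linesearch.} Suppose that the algorithm applied to $B$ agrees with \eqref{e:lin} before iteration $n$. Its trial points at iteration $n$ are then the $z_n(\gamma)$ of \eqref{e:lin}. Let $\gamma\in[h_n,\tau]$ and $z=z_n(\gamma)$. By \eqref{e:bounds}, $\|z\|\leq4(1+\tau)$ and $\|Bx_n\|\leq4$, so \eqref{e:large} gives $\|Bz\|\geq17$. The left-hand side of \eqref{e:test} is therefore at least $13\gamma$, while the right-hand side is at most $\gamma\|x_n\|+2\|x_n-y_n\|\leq12\gamma$. All these trials are rejected. The trial $\gamma_n$ is accepted, because $B=K$ at $x_n$ and at $z_n(\gamma_n)$, and $\gamma_n\|K\|\leq\theta_1$. By induction, the algorithm generates \eqref{e:lin}, and Step~2 gives the result.

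For FBF, replace the last equation in \eqref{e:lin} by $x_{n+1}=y_{n+1}$. This gives \eqref{e:fbf} for $A=0$ and $B=K$. Now $\epsilon_n=0$, and the argument from \eqref{e:exp} onward is unchanged.
\end{proof}

\begin{rem}
With $\gamma_{-1}=\gamma_0$, the same iterates are obtained if the search starts from $\gamma_{n-1}$ or from $\gamma_{n-1}/\sigma$. Since $B$ is locally Lipschitz continuous, the hypothesis of finite dimension in \cite[Theorem~3.4]{MT} cannot be removed either.
\end{rem}

\section{Main Results}\label{s:main}
In view of Section~\ref{s:prob}, a convergence theorem covering all of Problem~\ref{p:main} cannot concern the iterates alone. We keep the iteration of \cite{MR}, allow some freedom in the first trial step-size, and record a running average. The average has no influence on the iterates and needs no additional evaluation of $B$.

\begin{algo}\label{a:main}
In the context of Problem~\ref{p:main}, let $(\theta_1,\theta_2,\sigma)\in\zeroun^3$, let $(\tau,\gamma_{-1})\in\RPP^2$, let $(x_0,x_{-1})\in X^2$, and set $v_0=Bx_0-Bx_{-1}$, $\overline x_0=x_0$, and $\Lambda_0=0$. Iterate
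\begin{equation}\label{e:algo}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nBx_n-\gamma_{n-1}v_n)\\
&v_{n+1}=Bx_{n+1}-Bx_n\\
&w_{n+1}=v_{n+1}+(x_n-x_{n+1}-\gamma_{n-1}v_n)/\gamma_n\\
&\lambda_n=1\ \text{ if }\ \Lambda_n\|w_{n+1}\|\leq1,\quad\lambda_n=\gamma_n\ \text{ otherwise}\\
&\Lambda_{n+1}=\Lambda_n+\lambda_n\\
&\overline x_{n+1}=(\Lambda_n\overline x_n+\lambda_nx_{n+1})/\Lambda_{n+1},
\end{aligned}\right.
\end{equation}
where $\tau_n\geq\min\{\tau,\gamma_{n-1}\}$ is arbitrary and $\gamma_n$ is the first $\gamma$ among $\tau_n,\tau_n\sigma,\tau_n\sigma^2,\ldots$ that satisfies \eqref{e:test}, with $z_n(\gamma)$ as in \eqref{e:frb}.
\end{algo}

We will use the notation
\begin{equation}\label{e:not}
d_n=x_{n+1}-x_n,\qquad e_n=\gamma_{n-1}v_n,\qquad y_n=x_n-e_n .
\end{equation}
The definition of the resolvent and the test \eqref{e:test} then give
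\begin{equation}\label{e:basic}
w_{n+1}=\frac{y_n-y_{n+1}}{\gamma_n}\in(A+B)x_{n+1}\quad\text{and}\quad\|e_{n+1}\|\leq\theta_1\|d_n\|+\theta_2\|e_n\|.
\end{equation}
Finite termination is proved as in \cite[Proposition~4.2]{MR}.

\begin{prop}\label{p:term}
At each iteration of Algorithm~\ref{a:main}, the linesearch stops after finitely many trials.
\end{prop}
\begin{proof}
By Lemma~\ref{l:res}, $z_n(\gamma)\to P_Xy_n$ as $\gamma\downarrow0$. The left-hand side of \eqref{e:test} thus tends to $0$, which settles the case $e_n\neq0$. Let $e_n=0$, so that $y_n=x_n\in X$. If $z_n(\tau_n)=x_n$, the first trial is accepted. Otherwise, \eqref{e:res} shows that $\|z_n(\gamma)-x_n\|/\gamma$ is bounded away from zero on $\left]0,\tau_n\right]$, whereas $Bz_n(\gamma)-Bx_n\to0$.
\end{proof}

The next estimate uses the Lyapunov function of \cite[Proposition~4.3]{MR}, with different weights. Its starting point is the identity behind the hybrid proximal extragradient method \cite{SS}: if $\gamma_nw_{n+1}=y_n-y_{n+1}$, then, for every $z\in\H$,
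\begin{equation}\label{e:hpe}
\|y_{n+1}-z\|^2=\|y_n-z\|^2-2\gamma_n\scal{x_{n+1}-z}{w_{n+1}}+\|x_{n+1}-y_{n+1}\|^2-\|x_{n+1}-y_n\|^2 .
\end{equation}

\begin{prop}\label{p:energy}
Consider Algorithm~\ref{a:main}, let $z\in\zer(A+B)$, and set $\kappa=\theta_1/(1-\theta_2)$ and $\Gamma_n(z)=\|y_n-z\|^2+(1/\theta_1-1)\|e_n\|^2$. Then
\begin{equation}\label{e:energy}
(\forall n\in\N)\quad 0\leq\Gamma_{n+1}(z)\leq\Gamma_n(z)-(1-2\kappa)\|d_n\|^2 .
\end{equation}
In particular, if $2\theta_1+\theta_2<1$, then $\sum_{n\in\N}(\|d_n\|^2+\|e_n\|^2)<+\infty$.
\end{prop}
\begin{proof}
By \eqref{e:basic}, $\|e_{n+1}\|\leq(1-\theta_2)\kappa\|d_n\|+\theta_2\|e_n\|$. The convexity of the square yields
\begin{equation}\label{e:e2}
\|e_{n+1}\|^2\leq\theta_1\kappa\|d_n\|^2+\theta_2\|e_n\|^2 .
\end{equation}
The inner product in \eqref{e:hpe} is nonnegative by monotonicity. Hence, by Young's inequality and \eqref{e:e2},
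\begin{align*}
\Gamma_{n+1}(z)&\leq\|y_n-z\|^2-\|d_n+e_n\|^2+\frac1{\theta_1}\|e_{n+1}\|^2\\
&\leq\|y_n-z\|^2-(1-2\kappa)\|d_n\|^2+\Big(\frac1\kappa+\frac{\theta_2}{\theta_1}-1\Big)\|e_n\|^2 .
\end{align*}
Since $1/\kappa+\theta_2/\theta_1=1/\theta_1$, this is \eqref{e:energy}. If $2\theta_1+\theta_2<1$, then $2\kappa<1$, so $\sum\|d_n\|^2<+\infty$. Summing \eqref{e:e2} gives $\sum\|e_n\|^2<+\infty$.
\end{proof}

We now show that square summable errors are enough for a sequence to follow the proximal point algorithm, whatever the step-sizes are. The tolerances $\varepsilon_n$ below are needed only in Section~\ref{s:four}.

\begin{prop}\label{p:track}
Let $T$ be maximally monotone with $\zer T\neq\varnothing$. Let $(\gamma_n)_{n\in\N}$ be in $\RPP$, let $(\varepsilon_n)_{n\in\N}$ be in $\RP$, let $(x_n)_{n\in\N}$ and $(y_n)_{n\in\N}$ be in $\H$, and set $w_{n+1}=(y_n-y_{n+1})/\gamma_n$. Suppose that
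\begin{equation}\label{e:enl}
(\forall n\in\N)(\forall(z,u)\in\gra T)\quad\scal{x_{n+1}-z}{w_{n+1}-u}\geq-\varepsilon_n
\end{equation}
and that $\eta_n:=\|x_{n+1}-y_{n+1}\|^2+2\gamma_n\varepsilon_n$ is summable. Set $\Delta_m=(\sum_{k\geq m}\eta_k)^{1/2}$. Then:
\begin{enumerate}
\item\label{tr1} Every proximal sequence $(p_n)_{n\geq m}$ of $T$ satisfies $\sup_{n\geq m}\|y_n-p_n\|\leq\|y_m-p_m\|+\Delta_m$.
\item\label{tr2} For every $z\in\zer T$, $(\|x_n-z\|)_{n\in\N}$ converges.
\item\label{tr3} If $\liminf r_T(x_n)=0$, then $r_T(x_n)\to0$ and $(x_n)_{n\in\N}$ converges weakly to a zero of $T$.
\item\label{tr4} If $\sum\gamma_n<+\infty$, then $(x_n)_{n\in\N}$ converges strongly.
\item\label{tr5} If $\sum\gamma_n=+\infty$, then $\widetilde x_n:=t_n^{-1}\sum_{k<n}\gamma_kx_{k+1}$ converges weakly to a zero of $T$.
\item\label{tr6} If $\sum\gamma_n=+\infty$, $\sum\gamma_n^2<+\infty$, and every trajectory of $T$ converges weakly, then $(x_n)_{n\in\N}$ converges weakly to a zero of $T$.
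\end{enumerate}
\end{prop}
\begin{proof}
Note that $x_n-y_n\to0$ and $\Delta_m\to0$.

\ref{tr1}: Set $a_n=y_n-p_n$, $g=a_n-a_{n+1}=\gamma_n(w_{n+1}-q_{n+1})$, and $e=x_{n+1}-y_{n+1}$. Applying \eqref{e:enl} to $(p_{n+1},q_{n+1})$ gives $\scal{a_{n+1}+e}{g}\geq-\gamma_n\varepsilon_n$. Therefore
\begin{equation}\label{e:key}
\|a_n\|^2-\|a_{n+1}\|^2=\|g\|^2+2\scal{a_{n+1}}{g}\geq\|g\|^2-2\scal{e}{g}-2\gamma_n\varepsilon_n\geq-\eta_n ,
\end{equation}
and the assertion follows by summation.

\ref{tr2}: By \eqref{e:key} with $p_n\equiv z$, the sequence $(\|y_n-z\|^2+\Delta_n^2)_{n\in\N}$ is nonincreasing.

\ref{tr3}: Let $\epsilon>0$. Choose $m$ and $(p_m,q_m)\in\gra T$ with $\Delta_m<\epsilon$ and $\|y_m-p_m\|+\|q_m\|<\epsilon$. For the proximal sequence starting at $p_m$, \ref{tr1} and Lemma~\ref{l:prox} give $r_T(y_n)\leq\|y_n-p_n\|+\|q_n\|<2\epsilon$ for all $n\geq m$. Thus $r_T(x_n)\to0$, and all weak sequential cluster points of $(x_n)_{n\in\N}$ are zeros of $T$. We conclude by \ref{tr2} and Opial's lemma \cite[Lemma~2.47]{BC}.

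\ref{tr4}: Fix $m$ and take $p_m=y_m$. By Lemma~\ref{l:prox}, $\|p_{n+1}-p_n\|\leq\gamma_n\|q_{m+1}\|$, so $(p_n)_{n\geq m}$ converges. By \ref{tr1}, $\limsup_{n,k\to+\infty}\|y_n-y_k\|\leq2\Delta_m$. As $m$ is arbitrary, $(y_n)_{n\in\N}$ is a Cauchy sequence.

\ref{tr5}: We follow the usual ergodic argument \cite{Passty79}. For $(z,u)\in\gra T$, summing \eqref{e:hpe} and using \eqref{e:enl} gives
\[
2t_n\scal{\widetilde x_n-z}{u}\leq\|y_0-z\|^2+\Delta_0^2 .
\]
Hence every weak sequential cluster point $x$ of the bounded sequence $(\widetilde x_n)_{n\geq1}$ satisfies $\scal{z-x}{u}\geq0$ on $\gra T$, and $x\in\zer T$ by maximality. Let $x$ and $x'$ be two such points. By \ref{tr2}, $\scal{x_n}{x-x'}$ converges, and so does $\scal{\widetilde x_n}{x-x'}$. Thus $\scal{x}{x-x'}=\scal{x'}{x-x'}$, that is, $x=x'$.

\ref{tr6}: Let $\epsilon>0$. Choose $m$ with $\Delta_m<\epsilon$, take $p_m=y_m$, and choose $j>m$ with $\|q_{m+1}\|^2\sum_{k\geq j}\gamma_k^2<\epsilon^2$. Let $u$ be the trajectory from $p_j$. By \ref{tr1} and Lemma~\ref{l:prox}, $\|y_n-u(t_n-t_j)\|\leq2\epsilon$ for $n\geq j$. Since $u$ converges weakly, the upper and lower limits of $\scal{y_n}{a}$ differ by at most $4\epsilon\|a\|$, for every $a\in\H$. As $\epsilon$ is arbitrary, $(y_n)_{n\in\N}$ converges weakly, and so does $(x_n)_{n\in\N}$. The limit is that of $(\widetilde x_n)_{n\geq1}$, which is a zero by \ref{tr5}.
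\end{proof}

The following is our main result.

\begin{teo}\label{t:main}
In the context of Problem~\ref{p:main}, consider Algorithm~\ref{a:main} with
\begin{equation}\label{e:cond}
2\theta_1+\theta_2<1,
\end{equation}
which means $\theta<1/3$ when $\theta_1=\theta_2=\theta$. Then $(\overline x_n)_{n\in\N}$ converges weakly to a point $x^*\in\zer(A+B)$. Moreover, $x_n\weak x^*$ in each of the following cases:
\begin{enumerate}
\item\label{m1} $\liminf\|w_n\|=0$.
\item\label{m2} $\sum\gamma_n^2=+\infty$.
\item\label{m3} $\sum\gamma_n<+\infty$. In this case, $x_n\to x^*$.
\item\label{m4} $B$ is uniformly continuous on the weakly compact subsets of $X$.
\item\label{m5} Every trajectory of $A+B$ converges weakly.
\end{enumerate}
\end{teo}
\begin{proof}
By Lemma~\ref{l:sum}, \eqref{e:basic}, and Proposition~\ref{p:energy}, we can apply Proposition~\ref{p:track} with $T=A+B$ and $\varepsilon_n\equiv0$. In particular, $(x_n)_{n\in\N}$ is bounded. We first show that it converges weakly to a zero in each of the five cases.

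\ref{m1}: Since $r_T(x_n)\leq\|w_n\|$ for $n\geq1$, this is Proposition~\ref{p:track}\ref{tr3}.

\ref{m2}: By \eqref{e:basic},
\begin{equation}\label{e:w}
\gamma_n\|w_{n+1}\|=\|e_{n+1}-e_n-d_n\|\leq2(\|d_n\|+\|e_n\|).
\end{equation}
Hence $\sum\gamma_n^2\|w_{n+1}\|^2<+\infty$, and \ref{m1} holds.

\ref{m3} and \ref{m4}: We show that \ref{m1} holds in these cases too. Let $R=\{n\in\N\mid\gamma_n<\tau_n\}$. If $R$ is finite, then $\gamma_n\geq\min\{\tau,\gamma_{n-1}\}$ for large $n$, so $\inf\gamma_n>0$ and we are in case \ref{m2}. Suppose that $R$ is infinite. For $n\in R$, let $\widehat z_n=z_n(\gamma_n/\sigma)$ be the last rejected trial point. By \eqref{e:res},
\[
\|x_{n+1}-y_n\|\leq\|\widehat z_n-y_n\|\leq\sigma^{-1}\|x_{n+1}-y_n\|.
\]
The second inequality shows that $\widehat z_n-x_n\to0$ along $R$. The first gives $\|d_n\|\leq\|\widehat z_n-x_n\|+2\|e_n\|$. Combining this with \eqref{e:w} and the failure of \eqref{e:test} at $\gamma_n/\sigma$, we get
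\begin{equation}\label{e:rej}
(\forall n\in R)\quad\|w_{n+1}\|\leq\frac{6}{\gamma_n}\big(\|\widehat z_n-x_n\|+\|e_n\|\big)\leq\frac{6}{\sigma\min\{\theta_1,\theta_2\}}\|B\widehat z_n-Bx_n\|.
\end{equation}
In case \ref{m3}, Proposition~\ref{p:track}\ref{tr4} shows that $(x_n)_{n\in\N}$ converges strongly to a point of $X$, and the continuity of $B$ at this point gives $B\widehat z_n-Bx_n\to0$ along $R$. In case \ref{m4}, the same conclusion holds because $x_n$ and $\widehat z_n$ lie in the intersection of $X$ with a closed ball, which is weakly compact. In both cases, \eqref{e:rej} yields \ref{m1}.

\ref{m5}: If neither \ref{m2} nor \ref{m3} holds, apply Proposition~\ref{p:track}\ref{tr6}.

We now turn to $\overline x_n=\Lambda_n^{-1}\sum_{k<n}\lambda_kx_{k+1}$, assuming none of \ref{m1}--\ref{m5}. Suppose first that $\Lambda_n\|w_{n+1}\|\leq1$ for infinitely many $n$. Then $\Lambda_n\to+\infty$, and therefore \ref{m1} holds. So $(x_n)_{n\in\N}$ converges weakly to a zero, and $(\overline x_n)_{n\in\N}$ has the same limit.

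Otherwise, $\lambda_n=\gamma_n$ and $\|w_{n+1}\|>1/\Lambda_n$ for all large $n$. If $\sum\gamma_n$ were finite, $(\Lambda_n)_{n\in\N}$ would be bounded and \ref{m1} would fail, although we have shown that \ref{m3} implies \ref{m1}. Thus $\sum\gamma_n=+\infty$. Since only finitely many weights differ, $\Lambda_n\to+\infty$ and $\overline x_n-\widetilde x_n\to0$. By Proposition~\ref{p:track}\ref{tr5}, $(\overline x_n)_{n\in\N}$ converges weakly to a zero.

Finally, $\Lambda_n\to+\infty$ in both situations. Hence the weak limit of $(x_n)_{n\in\N}$, when it exists, is that of $(\overline x_n)_{n\in\N}$.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item Take $\theta_1=\theta_2=\theta$ and $\tau_n\equiv\tau$. The increasing function $\theta\mapsto\theta^2+3(\theta/2)^{2/3}$ exceeds $1$ at $1/3$, so cases \ref{m2} and \ref{m4} contain \cite[Theorem~4.5]{MR}. By Example~\ref{ex:third}, both cases become false for every pair $(\theta_1,\theta_2)$ that violates \eqref{e:cond}.
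\item The iterates can fail to converge only if $\sum\gamma_n=+\infty$ and $\sum\gamma_n^2<+\infty$. The proof of Theorem~\ref{t:counter} shows that failure does occur in this regime. Condition \ref{m2} is the one given by Br\'ezis and Lions \cite{BL} for the proximal point algorithm.
\item By Bruck's theorem \cite{Bruck}, \ref{m5} holds when $A+B$ is demipositive, and in particular when it is the subdifferential of a proper lower semicontinuous convex function.
\item The choice $\tau_n=\gamma_{n-1}$ gives the variant in \cite[Remark~4.6]{MR}. There, rejections may be rare, and \eqref{e:rej} controls only a subsequence. Proposition~\ref{p:track}\ref{tr3} shows that this is enough.
\end{enumerate}
\end{rem}

The iterates in Theorem~\ref{t:counter} follow an undamped rotation. To damp it, we couple $x$ with an auxiliary variable. This device is known for finite-dimensional saddle flows \cite{HL,YM}. Let $\mu\in\RPP$ and define, on $\H\times\H$ and $X\times\H$ respectively,
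\begin{equation}\label{e:lift}
\bm A(x,s)=Ax\times\{0\},\qquad\bm B(x,s)=\big(Bx+\mu(x-s),\ \mu(s-x)\big).
\end{equation}
These operators satisfy the assumptions of Problem~\ref{p:main}, and $\zer(\bm A+\bm B)=\{(x,x)\mid x\in\zer(A+B)\}$. Since $J_{\gamma\bm A}(x,s)=(J_{\gamma A}x,s)$, a trial step for $(\bm A,\bm B)$ uses one resolvent of $A$ and one evaluation of $B$.

\begin{teo}\label{t:lift}
In the context of Problem~\ref{p:main}, let $\bm x_n=(x_n,s_n)$ be the iterates of Algorithm~\ref{a:main} applied to \eqref{e:lift}, with $2\theta_1+\theta_2<1$. Then there exists $x^*\in\zer(A+B)$ such that $x_n\weak x^*$ and $s_n\weak x^*$.
\end{teo}
\begin{proof}
By Theorem~\ref{t:main}\ref{m3}, we may assume that $\sum\gamma_n=+\infty$. Set $\bm T=\bm A+\bm B$ and $E\colon(x,s)\mapsto x-s$. For $(\bm p,\bm q)$ and $(\bm p',\bm q')$ in $\gra\bm T$, the monotonicity of $A+B$ gives
\begin{equation}\label{e:partial}
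\scal{\bm p-\bm p'}{\bm q-\bm q'}\geq\mu\|E(\bm p-\bm p')\|^2 .
\end{equation}
Define $\bm y_n$ as in \eqref{e:not}, fix $m\in\N$, and let $(\bm p_n)_{n\geq m}$ be the proximal sequence of $\bm T$ with $\bm p_m=\bm y_m$. Let $\bm z\in\zer\bm T$, so that $E\bm z=0$. Using \eqref{e:partial} and $\bm p_n-\bm p_{n+1}=\gamma_n\bm q_{n+1}$, we find, for $n>m$,
\begin{align*}
\|\bm p_n-\bm z\|^2-\|\bm p_{n+1}-\bm z\|^2&\geq2\gamma_n\scal{\bm p_{n+1}-\bm z}{\bm q_{n+1}}\geq2\mu\gamma_n\|E\bm p_{n+1}\|^2,\\
\|\bm q_n\|^2-\|\bm q_{n+1}\|^2&\geq\frac{2}{\gamma_n}\scal{\bm p_n-\bm p_{n+1}}{\bm q_n-\bm q_{n+1}}\geq2\mu\gamma_n\|E\bm q_{n+1}\|^2 .
\end{align*}
Both right-hand sides are therefore summable. The second component of $\bm q_{n+1}$ is $-\mu E\bm p_{n+1}$, so its first component is $E\bm q_{n+1}-\mu E\bm p_{n+1}$. It follows that $\sum\gamma_n\|\bm q_{n+1}\|^2<+\infty$, and hence $\liminf\|\bm q_n\|=0$. By Proposition~\ref{p:track}\ref{tr1},
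\[
\liminf r_{\bm T}(\bm x_n)=\liminf r_{\bm T}(\bm y_n)\leq\liminf\big(\|\bm y_n-\bm p_n\|+\|\bm q_n\|\big)\leq\Delta_m .
\]
Letting $m\to+\infty$ and applying Proposition~\ref{p:track}\ref{tr3} completes the proof.
\end{proof}

\section{Four Operator Splitting}\label{s:four}
The same analysis applies when cocoercive and Lipschitz continuous terms are treated separately, as in \cite{BR} and \cite[Section~5]{MR}.

\begin{pro}\label{p:four}
Let $A$ be maximally monotone, let $B$ be monotone and continuous on $X=\overline{\dom}\,A$, let $C\colon\H\to\H$ be $\beta$-cocoercive, and let $D\colon\H\to\H$ be monotone and $L$-Lipschitz continuous, where $\beta>0$ and $L\geq0$. Assuming that one exists, find a zero of $T=A+B+C+D$.
\end{pro}

\begin{algo}\label{a:four}
In the context of Problem~\ref{p:four}, proceed as in Algorithm~\ref{a:main}, with $\min\{\tau,\gamma_{n-1}\}\leq\tau_n\leq\tau$ and
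\[
v_n=(B+D)x_n-(B+D)x_{n-1},\qquad z_n(\gamma)=J_{\gamma A}\big(x_n-\gamma(B+C+D)x_n-\gamma_{n-1}v_n\big).
\]
Set $x_{n+1}=z_n(\gamma_n)$, and replace the test \eqref{e:test} by
\begin{equation}\label{e:test4}
\gamma\|(B+D)z_n(\gamma)-(B+D)x_n\|\leq(\theta_1+\gamma L)\|z_n(\gamma)-x_n\|+\theta_2\gamma_{n-1}\|v_n\|.
\end{equation}
\end{algo}

\begin{teo}\label{t:four}
In the context of Problem~\ref{p:four}, suppose that
\begin{equation}\label{e:cond4}
\frac{2(\theta_1+\tau L)}{1-\theta_2}+\frac{\tau}{2\beta}<1 .
\end{equation}
Then all the conclusions of Theorem~\ref{t:main} hold for Algorithm~\ref{a:four}, with $T$ in place of $A+B$. If the algorithm is applied instead to the operators \eqref{e:lift}, $(x,s)\mapsto(Cx,0)$, and $(x,s)\mapsto(Dx,0)$, its iterates converge weakly to $(x^*,x^*)$ for some $x^*\in\zer T$.
\end{teo}
\begin{proof}
The operator $T$ is maximally monotone by Lemma~\ref{l:sum}. With the present $v_n$ and $z_n(\gamma)$, inequality \eqref{e:test} implies \eqref{e:test4}. Hence the proof of Proposition~\ref{p:term} shows that the linesearch stops, and every rejected trial violates \eqref{e:test}.

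With the notation \eqref{e:not}, we now have $w_{n+1}=(y_n-y_{n+1})/\gamma_n\in(A+B+D)x_{n+1}+Cx_n$. For $(z,u)\in\gra T$, it follows that
\[
\scal{x_{n+1}-z}{w_{n+1}-u}\geq\scal{x_{n+1}-z}{Cx_n-Cz}\geq\beta\|Cx_n-Cz\|^2-\|d_n\|\|Cx_n-Cz\|\geq-\frac{\|d_n\|^2}{4\beta}.
\]
So \eqref{e:enl} holds with $\varepsilon_n=\|d_n\|^2/(4\beta)$. Moreover, $\|e_{n+1}\|\leq\theta_1'\|d_n\|+\theta_2\|e_n\|$, where $\theta_1'=\theta_1+\tau L<1$. The proof of Proposition~\ref{p:energy}, with $\theta_1'$ in place of $\theta_1$, gives for $z\in\zer T$
\[
0\leq\Gamma_{n+1}(z)\leq\Gamma_n(z)-\Big(1-\frac{2\theta_1'}{1-\theta_2}-\frac{\tau}{2\beta}\Big)\|d_n\|^2 ,
\]
and then $\sum(\|d_n\|^2+\|e_n\|^2)<+\infty$. Thus Proposition~\ref{p:track} applies.

Since $r_T(x_{n+1})\leq\|w_{n+1}\|+\|d_n\|/\beta$, case \ref{m1} follows from Proposition~\ref{p:track}\ref{tr3}. Inequalities \eqref{e:w} and \eqref{e:rej} are unchanged, so the rest of the proof of Theorem~\ref{t:main} carries over. For the last assertion, the extended operators have the same constants $\beta$ and $L$, and their sum satisfies \eqref{e:partial}. The proof of Theorem~\ref{t:lift} therefore applies.
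\end{proof}

\begin{rem}
Theorem~\ref{t:four} contains \cite[Theorem~5.4]{MR}. That result takes $\theta_1=\theta_2=\theta$ and assumes, for some $\kappa,\rho>0$ and $\varepsilon\geq\tau/(2\beta)$, that
\[
1-\kappa^2-\frac{\theta+L}{\rho^2}\big(\theta(1+\rho^2)+L\tau^2\big)-\varepsilon>0\quad\text{and}\quad1-\frac{\rho^2}{\kappa^2}-\theta(\theta+L)\Big(1+\frac1{\rho^2}\Big)>0 .
\]
Let $k=(\theta+\tau L)/(1-\theta)$, so that $k=\theta(1+k)+L\tau$. The Cauchy--Schwarz and Young inequalities give $k^2\leq(\theta+L)\big(\theta(1+\rho^2)+\theta(1+\rho^{-2})k^2+L\tau^2\big)$. Adding $k^2/\rho^2$ times the second condition to the first, we obtain $0<1-\varepsilon-\kappa^2-k^2/\kappa^2\leq1-\tau/(2\beta)-2k$, which is \eqref{e:cond4}.
\end{rem}

\section{Conclusion}\label{s:concl}
We have shown that FRB with the linesearch of \cite{MR} solves every instance of Problem~\ref{p:main}, in any real Hilbert space and for every $\theta<1/3$. A solution is obtained as the weak limit of a running average, or of the iterates themselves once an auxiliary variable is added. For the original iterates, the bound $1/3$ is optimal, and weak convergence can fail even for a $C^\infty$ operator. Such a failure requires step-sizes that are square summable but not summable, together with a nonconvergent trajectory of the underlying differential inclusion.

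\end{document}
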